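# UNIFORM VARIANCE REDUCTION, SUBGAUSSIAN SPACES AND SIDON SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The normalized error of Latin Hypercube Sampling tends to the distance of the integrand from the additive functions, but not uniformly on the unit ball of $L_2$. Call a closed space $V$ of centered functions *removable* if some sequence of unbiased sample means has normalized error tending, uniformly on that ball, to the distance from $V$ plus the constants. We prove that all closed subspaces of $V$ are removable if and only if the embedding of $V$ into $L_2$ is a norm limit of subgaussian operators. Otherwise, almost every subfamily of any given orthonormal basis of $V$ spans a space which is not removable. For an $L$-subgaussian space of any dimension, $N$ points bring the normalized variance within $CL^{8/3}N^{-1/3}$ of its limit. A symmetric set of nontrivial characters is a Sidon set if and only if all its symmetric subsets span removable spaces. Passing to subsets is necessary: we construct a set of Walsh functions which spans a removable space and is not a Sidon set.

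2020 *Mathematics Subject Classification.* Primary 65C05; Secondary 43A46, 60E15.

*Key words and phrases.* Latin Hypercube Sampling, asymptotic variance, control variates, subgaussian operator, Sidon set.

## 1. INTRODUCTION

A sample mean $\vartheta_N(f)=\frac1N\sum_{j=1}^N f(X_j)$ estimates $\int f\,dF$ without bias whenever each $X_j$ has law $F$. The joint law of the points is at our disposal, and it determines the error
$$e(\vartheta_N,f):=\Big(\mathbf E\Big|\vartheta_N(f)-\int f\,dF\Big|^2\Big)^{1/2}.$$
For independent points, $\sqrt N e(\vartheta_N,f)$ is the distance in $L_2(dF)$ from $f$ to the constants. For Latin Hypercube Sampling [12], which applies to product measures, Stein [17] proved that it converges to the distance from $f$ to the additive functions. Mathé [11] asked whether this holds uniformly in $f$, so that one value of $N$ serves a whole class of integrands. He showed that it does on relatively compact classes, whereas on the unit ball of $L_2(dF)$ the largest discrepancy tends to $1$.

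We keep the unit ball and let the estimator vary. For a closed space $V$ of centered functions put
$$\Phi_V(f):=\inf\{\|f-c-v\|_2:\ c\in\mathbb R,\ v\in V\}.$$
We call $V$ *removable* if there are unbiased sample means $\vartheta_N$ with
$$\lim_{N\to\infty}\ \sup_{\|f\|_2\le1}\big|\sqrt N e(\vartheta_N,f)-\Phi_V(f)\big|=0.$$
Such estimators do not depend on $f$. Yet for all integrands at once they behave like independent sampling with the best control variate from $V$. Which spaces are removable?

For non-atomic $F$, the lower bounds for Monte Carlo integration (see [10]) exclude the space of all centered functions. On the other hand, Section 3 gives a removable space of infinite dimension, so compactness is not the criterion. Theorem 1 shows that all closed subspaces of $V$ are removable exactly when $V$ is *almost subgaussian*, and that otherwise a randomly chosen coordinate subspace is almost surely not removable. Theorem 2 gives a rate for subgaussian spaces which does not depend on their dimension. For characters the criterion becomes the Sidon property (Corollary 1).

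Methods which treat general control variates include regression [15], the cube method [4] and the Gram–Schmidt walk [7]; see [3, 5] for recent work on balancing. The guarantees in [4, 7, 15], applied to an orthonormal family of controls, need $N$ to be large compared with the size of the family. Latin hypercubes avoid this restriction by using independence of the coordinates. Theorem 2 needs neither a finite family nor independence.

Our tools come from the theory of thin sets. For sufficiency we use van Handel's form [6] of Talagrand's comparison theorem [18]. We also use the idea of isolating the first Gaussian chaos with the Mehler semigroup, as Pisier [14] did to decompose tensors in two variables. Here it has to produce a probability law for $N$ points. For necessity we follow the pattern of Rudin's proof [16] that Sidon sets are subgaussian, with Markov operators in place of convolutions.

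Sections 2 and 3 contain notation and a first example. The main results are stated in Section 4. We construct the estimators in Section 5 and complete the proofs in Section 6. Section 7 shows that a single removable space need not be almost subgaussian.

## 2. DESCRIPTION OF SAMPLE MEANS

Throughout, $F$ is a Borel probability measure on a Polish space $\Omega$, and functions are real-valued unless they are characters or trigonometric polynomials. We write $P_0f:=\int f\,dF$ and $H:=\ker P_0\subset L_2(dF)$. The orthogonal projection onto a closed subspace $V\subset H$ is $\Pi_V$.

From now on a *sample mean* is always unbiased. After a random relabelling its points are exchangeable, and each has law $F$. Since the error ignores constants, it suffices to consider $f\in H$.

A *Markov operator* is a positivity preserving operator $K$ on $L_2(dF)$ with $K1=K^*1=1$. It is a contraction, leaves $H$ invariant, and satisfies $e^{Ku}\le Ke^u$ for bounded $u$. The Markov operators form a convex set which is compact in the weak operator topology. We write $\|\cdot\|_H$ for the operator norm on $H$.

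For $N\ge2$ the *pair operator* of $\vartheta_N$ is the self-adjoint Markov operator defined by $\langle Kf,g\rangle:=\mathbf Ef(X_1)g(X_2)$, with the points labelled exchangeably. For $f\in H$ we have
$$Ne(\vartheta_N,f)^2=\|f\|_2^2+(N-1)\langle Kf,f\rangle,\qquad \Phi_V(f)^2=\|f\|_2^2-\langle\Pi_Vf,f\rangle .$$
Therefore
$$\Delta(\vartheta_N,V):=\sup_{\|f\|_2\le1}\big|Ne(\vartheta_N,f)^2-\Phi_V(f)^2\big|=\|(N-1)K+\Pi_V\|_H. \tag{1}$$
Let $\Delta_N(V)$ be the infimum of this quantity over all sample means of size $N$. Then $V$ is removable if and only if $\Delta_N(V)\to0$.

Independent sampling has $\Delta(\vartheta_N,V)\le1$. Using $\lfloor N/n\rfloor$ independent samples of size $n$, and filling up with independent points, we also obtain
$$\Delta_N(V)\le\Delta_n(V)+n/N,\qquad N\ge n. \tag{2}$$

## 3. LATIN HYPERCUBES ON PRODUCT SPACES

Latin Hypercube Sampling combines samples of the margins by means of independent random permutations. This step can be applied to arbitrary samples of the margins, and it preserves uniform estimates.

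**Proposition 1.** *Let $F=\bigotimes_lF_l$ be a finite or countable product. Let $V_l$ be a closed space of centered functions of the $l$-th variable, and let $V=\bigoplus_lV_l$. For $N\ge3$,*
$$\Delta_N(V)\le\max\Big\{\sup_l\Delta_N(V_l),\ \frac4{N-1}\Big\},$$
*where $\Delta_N(V_l)$ is computed with respect to $F_l$.*

*Proof.* Let $\eta>0$. In each factor choose an exchangeable sample for which (1) is at most $\min\{1,\Delta_N(V_l)+\eta\}$. Its pair operator $K_l$ has norm at most $2/(N-1)\le1$ on centered functions. Take these samples independently and use them as the coordinates of $N$ points. The resulting pair operator is $K=\bigotimes_lK_l$.

Both $K$ and $\Pi_V$ preserve the orthogonal ANOVA decomposition of $H$. On the component belonging to a single variable $l$, the norm of $(N-1)K+\Pi_V$ is at most $\Delta_N(V_l)+\eta$. On a component involving two or more variables, $\Pi_V$ vanishes and $(N-1)K$ has norm at most $4/(N-1)$. $\square$

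As an example let $\Omega=\{-1,1\}^{\mathbb N}$ with the uniform measure, and let $V$ be the closed span of the coordinates. For even $N$, a random arrangement of $N/2$ signs of each kind shows that $\Delta_N(V_l)=0$. By Proposition 1 and (2), $V$ is removable.

## 4. MAIN RESULTS

A linear map $T$ from a Hilbert space $E$ into $H$ is *$L$-subgaussian* if
$$\int\exp(T\theta)\,dF\le\exp\big(L^2\|\theta\|^2/2\big),\qquad\theta\in E .$$
In this case $\|T\|\le L$. A closed subspace $V\subset H$ is $L$-subgaussian if its embedding is. It is *almost subgaussian* if for each $\varepsilon>0$ there are $L<\infty$ and an $L$-subgaussian map $T:V\to H$ with
$$\|Tf-f\|_2\le\varepsilon\|f\|_2,\qquad f\in V.$$
Truncation of a basis shows that every finite-dimensional subspace of $H$ is almost subgaussian.

Fix an orthogonal decomposition $V=\bigoplus_{i\in\mathbb N}E_i$ with $\sup_i\dim E_i<\infty$. The main case is the one given by an orthonormal basis. For $I\subset\mathbb N$ put $V_I:=\bigoplus_{i\in I}E_i$. A *random* $I$ contains each index independently with probability $1/2$.

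**Theorem 1.** *The following are equivalent.*

(a) *$V$ is almost subgaussian.*

(b) *For every bounded operator $B:V\to V$ there are sample means $\vartheta_N$ with*
$$\lim_{N\to\infty}\ \sup_{\|f\|_2\le1}\Big|\sqrt Ne(\vartheta_N,f)-\|f-P_0f-B\Pi_Vf\|_2\Big|=0 .$$

(c) *Every closed subspace of $V$ is removable.*

(d) *The family of those $I$ for which $V_I$ is removable is not a null set.*

Thus either every closed subspace of $V$ is removable, or almost no $V_I$ is. For subgaussian spaces we have an explicit bound.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $V\ne\{0\}$ is $L$-subgaussian, then for every $N$ there is a sample mean with*
$$\big|Ne(\vartheta_N,f)^2-\Phi_V(f)^2\big|\le CL^{8/3}N^{-1/3}\|f\|_2^2,\qquad f\in L_2(dF).$$

Now let $\Omega$ be a compact metrizable abelian group and $F$ its Haar measure. A set $\Lambda$ of characters is *symmetric* if it is closed under conjugation. For a symmetric set of nontrivial characters, $V_\Lambda$ denotes the space of real functions in $L_2$ with spectrum in $\Lambda$. Recall that $\Lambda$ is a *Sidon set* if there is a constant $C_\Lambda$ with $\sum|a_\gamma|\le C_\Lambda\|\sum a_\gamma\gamma\|_\infty$ for all finite sums over $\Lambda$.

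**Corollary 1.** *Let $\Lambda$ be a symmetric set of nontrivial characters.*

1. *If $\Lambda$ is a Sidon set, then $\Delta_N(V_{\Lambda'})=O(N^{-1/3})$ for every symmetric $\Lambda'\subset\Lambda$.*
2. *If $\Lambda$ is not a Sidon set, and $\Lambda'$ retains each pair $\{\gamma,\bar\gamma\}$ independently with probability $1/2$, then almost surely $V_{\Lambda'}$ is not removable.*

On the circle, for instance, any symmetric selection from the frequencies $\pm2^k$ is removable. Almost no selection from $\pm k^2$, or from $\pm(2^j+2^k)$, is removable.

Finally we return to additive functions. A family of functions is *uniformly square integrable* if $\int_{|f|>M}f^2\,dF\to0$ as $M\to\infty$, uniformly over the family.

**Corollary 2.** *Let $F=\bigotimes_lF_l$ be a finite or countable product.*

1. *Let $E_l$ be spaces of centered functions of the $l$-th variable, with $\sup_l\dim E_l<\infty$. Then $\bigoplus_lE_l$ is removable if and only if the union of the unit balls of the $E_l$ is uniformly square integrable.*
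2. *If some $F_l$ is non-atomic, the space of all centered additive functions is not removable.*

By the second assertion, no other sequence of sample means makes Stein's formula uniform on the unit ball.

*Remark 1.* The estimators in Theorems 1 and 2 rest on a coupling whose existence is proved non-constructively. We make no claim about their computational cost, or about the optimality of the exponents in Theorem 2. The negative statements concern unbiased rules with equal weights.

## 5. SIMULATING A CONTROL VARIATE

The sample will consist of two groups. The first is independent. The second is much smaller, and its conditional law is shifted so as to cancel the part of the first group's error which comes from the controls.

We use two known facts. The first is [6, Corollary 1.2]: there is an absolute constant $c$ such that every centered random vector $Y$ in $\mathbb R^n$ with
$$P(|\langle v,Y\rangle|>x)\le2e^{-x^2/2}\qquad\text{for all }|v|=1,\ x\ge0,$$
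can be coupled with a standard Gaussian vector $g$ so that $Y=c\,\mathbf E(g\mid Y)$.

The second is Mehler's formula [8, Chapter 4]. Let $h,z$ be independent standard Gaussian sequences, and let $R$ be a contraction on $\ell_2$. Then
$$g':=Rh+(\mathrm I-RR^*)^{1/2}z \tag{3}$$
is a standard Gaussian sequence, and $\mathbf E(\langle\theta,g'\rangle\mid h)=\langle R^*\theta,h\rangle$ for $\theta\in\ell_2$. If $w$ lies in the sum of the chaoses of order at least two, then so does $\mathbf E(w(g')\mid h)$, as a function of $h$, and its norm is at most $\|R\|^2\|w\|_2$.

**Lemma 1.** *Let $T:\ell_2\to H$ be $L$-subgaussian and put $\kappa:=cL$. There is a coupling of a point $X$ of law $F$ with a standard Gaussian sequence $g$ such that*
$$\kappa\,\mathbf E(\langle\theta,g\rangle\mid X)=(T\theta)(X),\qquad\theta\in\ell_2. \tag{4}$$

*Proof.* Put $\psi_i:=Te_i$. By Chernoff's bound, the first fact applies to $Y=L^{-1}(\psi_1,\dots,\psi_n)(X)$. Given $Y$, take $X$ and the Gaussian vector conditionally independent. Complete the latter to a sequence by independent Gaussian variables. Then
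$$\kappa\,\mathbf E\,g_iu(X)=\int\psi_iu\,dF$$
for $i\le n$ and all bounded continuous $u$.

The couplings of two fixed laws on Polish spaces form a weakly compact set. Since $g_i$ has a fixed integrable law, the displayed identities pass to a limit point as $n\to\infty$. This gives (4) for $\theta=e_i$, and then for all $\theta$ by continuity. $\square$

**Proposition 2.** *Let $E$ be a separable Hilbert space, $T:E\to H$ an $L$-subgaussian map, and $B$ a bounded operator on $E$. Put*
$$G:=TBT^*,\qquad A:=\max\{1,c^2L^2\|B\|\},\qquad b:=\max\{1,\|\mathrm I-G\|_H\}.$$
*For every $N$ there is a sample mean with*
$$\big|Ne(\vartheta_N,f)^2-\|f-Gf\|_2^2\big|\le7b^2(A^4/N)^{1/3}\|f\|_2^2,\qquad f\in H.$$

*Proof.* We may assume $E=\ell_2$. Put $x:=(A^4/N)^{1/3}$. If $x>1/2$, independent sampling satisfies the bound. Otherwise $N\ge8$, and we set
$$n:=\lceil xN\rceil<N,\qquad m:=N-n,\qquad R:=-\frac{\kappa^2\sqrt m}{n}B^*.$$
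The norm $\rho$ of $R$ satisfies $\rho\le A\sqrt N/n\le A^{-1/3}N^{-1/6}\le1$.

*The sample.* Let $(X_j,g^j)$, $j\le m$, be independent copies of the pair $(X,g)$ from Lemma 1. Put $h:=m^{-1/2}\sum_jg^j$, and define $g'$ by (3) with an independent $z$. Given all these variables, draw a point $X'$ from the conditional law of $X$ given $g=g'$. Since $g'$ is standard Gaussian, $X'$ has law $F$.

Let $\mathcal X:=\sigma(X_1,\dots,X_m)$. Given $\mathcal X$, draw $X_{m+1},\dots,X_N$ independently from the conditional law of $X'$ *given $\mathcal X$*. In other words, the auxiliary Gaussian variables are drawn afresh for each new point. All $N$ points have law $F$.

*The conditional mean.* Let $f\in H$ with $\|f\|_2\le1$, and put $\tilde f(g):=\mathbf E(f(X)\mid g)$. By (4), $\mathbf Ef(X)\langle\theta,g\rangle=\kappa^{-1}\langle T^*f,\theta\rangle$. So the first chaos component of $\tilde f$ is $\kappa^{-1}\langle T^*f,g\rangle$, and Mehler's formula yields
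$$\mathbf E(\tilde f(g')\mid h)=\kappa^{-1}\langle R^*T^*f,h\rangle+w(h).$$
Here $w$ has components of order at least two only, and $\|w\|_2\le\rho^2$. We condition on $\mathcal X$ and apply (4) to each $g^j$. By the choice of $R$,
$$Z:=\mathbf E(f(X')\mid\mathcal X)=-\frac1n\sum_{j=1}^m(Gf)(X_j)+r,\qquad r:=\mathbf E(w(h)\mid\mathcal X). \tag{5}$$

Put $u:=f-Gf\in H$, and define $\tilde u$ in the same way as $\tilde f$. Given $g^j$, the point $X_j$ is independent of $h$. Hence
$$\mathbf E\,u(X_j)r=\mathbf E\,u(X_j)w(h)=\mathbf E\,\tilde u(g^j)\,\mathbf E(w(h)\mid g^j).$$
Mehler's formula for the contraction $m^{-1/2}\mathrm I$ bounds the norm of $\mathbf E(w(h)\mid g^j)$ by $\rho^2/m$. Consequently
$$\Big|\mathbf E\sum_{j=1}^mu(X_j)r\Big|\le b\rho^2,\qquad \mathbf Er^2\le\rho^4. \tag{6}$$

*The error.* By conditional independence and (5),
$$N^2e(\vartheta_N,f)^2=\mathbf E\Big(\sum_{j=1}^mu(X_j)+nr\Big)^2+n\big(\|f\|_2^2-\mathbf EZ^2\big).$$
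Expanding the square and dividing by $N$ gives
$$Ne(\vartheta_N,f)^2-\|u\|_2^2=\frac nN\big(\|f\|_2^2-\mathbf EZ^2-\|u\|_2^2\big)+\frac{2n}N\mathbf E\sum_{j=1}^mu(X_j)r+\frac{n^2}N\mathbf Er^2 .$$
Both $\|f\|_2^2-\mathbf EZ^2$ and $\|u\|_2^2$ lie in $[0,b^2]$. By (6), the absolute value of the right-hand side is therefore at most
$$3b^2\frac nN+\frac{A^4N}{n^2}.$$
Since $n/N\le2x$ and $A^4N/n^2\le x$, this is at most $7b^2x$. $\square$

## 6. ANALYSIS OF REMOVABLE SPACES

The converse uses only the pair operator. For $t,\varepsilon>0$ let $\mathcal A(t,\varepsilon)$ be the set of bounded operators $G$ on $H$ such that
$$\|tK+G\|_H\le\varepsilon\quad\text{for some Markov operator }K .$$
We call $G$ *admissible* if for every $\varepsilon>0$ it belongs to $\mathcal A(t,\varepsilon)$ for some $t$. By (1), the projection onto a removable space is admissible.

The necessity part of Theorem 1 is contained in the following three propositions. We abbreviate $\Pi_I:=\Pi_{V_I}$.

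**Proposition 3.** *If $\Pi_V$ is admissible, then the unit ball of $V$ is uniformly square integrable.*

**Proposition 4.** *The sets $\mathcal G(t,\varepsilon):=\{I:\Pi_I\in\mathcal A(t,\varepsilon)\}$ are closed in $\{0,1\}^{\mathbb N}$ and increase with $t$. The set $\mathcal G:=\{I:\Pi_I\text{ is admissible}\}$ is Borel and has probability $0$ or $1$. In the latter case $\Pi_V$ is admissible.*

**Proposition 5.** *If $\mathcal G$ has probability $1$, then $V$ is almost subgaussian.*

*Proof of Proposition 3.* Let $\|tK+\Pi_V\|_H\le\varepsilon$. Take $f\in V$ with $\|f\|_2\le1$, and put $g:=f\mathbb 1_{\{f>M\}}$ and $g_0:=g-P_0g$. Since $g\ge0$,
$$0\le\langle Kg,g\rangle=(P_0g)^2+\langle Kg_0,g_0\rangle .$$
The set $\{f>M\}$ has measure at most $M^{-2}$. Therefore
$$\|\Pi_Vg\|_2^2=\langle\Pi_Vg_0,g_0\rangle\le t(P_0g)^2+\varepsilon\|g\|_2^2\le(tM^{-2}+\varepsilon)\|g\|_2^2 .$$
On the other hand $\|g\|_2^2=\langle f,g\rangle\le\|\Pi_Vg\|_2$. Hence $\|g\|_2^2\le tM^{-2}+\varepsilon$. The same applies to $-f$, and $\varepsilon$ is arbitrary. $\square$

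*Proof of Proposition 4.* Mixing $K$ with $P_0$, which vanishes on $H$, shows that $\mathcal A(t,\varepsilon)$ increases with $t$. Convexity of the set of Markov operators gives
$$\mathcal A(t,\varepsilon)+\mathcal A(t',\varepsilon')\subset\mathcal A(t+t',\varepsilon+\varepsilon').$$
So sums of admissible operators are admissible.

Suppose $I_k\to I$ with $\|tK_k+\Pi_{I_k}\|_H\le\varepsilon$. Then $\Pi_{I_k}\to\Pi_I$ strongly. Any weak limit point $K$ of the $K_k$ satisfies $\|tK+\Pi_I\|_H\le\varepsilon$. Thus $\mathcal G(t,\varepsilon)$ is closed, and $\mathcal G=\bigcap_{k\in\mathbb N}\bigcup_{t\in\mathbb N}\mathcal G(t,1/k)$ is Borel.

Every operator $G$ of finite rank is admissible. Indeed, it is within $\varepsilon$ of an operator $G'$ with kernel $\sum_ju_j(x)v_j(y)$, a finite sum in which $u_j,v_j\in H$ are bounded. For large $t$ the operator $K=P_0-G'/t$ is Markov, and $tK+G=G-G'$ on $H$.

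It follows that $\mathcal G$ is invariant under changing finitely many indices. Kolmogorov's zero–one law applies. If $\mathcal G$ has probability $1$, it contains some set $I$ together with its complement, and $\Pi_V=\Pi_I+\Pi_{\mathbb N\setminus I}$ is admissible. $\square$

*Proof of Proposition 5.* Fix $0<\varepsilon\le1$, and choose $t$ such that $\mathcal G(t,\varepsilon)$ has probability at least $1-\varepsilon$.

By Propositions 3 and 4 the unit ball of $V$ is uniformly square integrable. In each $E_i$ choose an orthonormal basis. Replace each basis function $\varphi$ by $\varphi\mathbb 1_{\{|\varphi|\le M'\}}$ minus its mean, and extend linearly. The dimensions are bounded, so for large $M'$ we obtain linear maps $\beta_i:E_i\to H$ and a number $M$, independent of $i$, with
$$\|\beta_if-f\|_2\le\varepsilon\|f\|_2,\qquad\|\beta_if\|_\infty\le M\|f\|_2,\qquad f\in E_i. \tag{7}$$

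Fix $n$ and let $s$ be uniform on $\{-1,1\}^n$. Call $s$ *good* if
$$\{i\le n:s_i=1\}=I\cap\{1,\dots,n\}\quad\text{for some }I\in\mathcal G(t,\varepsilon).$$
This event has probability at least $1-\varepsilon$. For each good $s$ fix such an $I$, and a Markov operator $K_s$ with $\|tK_s+\Pi_I\|_H\le\varepsilon$. For the other $s$ put $K_s:=P_0$.

For $f=\sum_{i\le n}f_i$ with $f_i\in E_i$ define
$$f_s:=\sum_is_if_i,\qquad f_s^+:=\sum_{i:\,s_i=1}f_i,\qquad b_s:=\sum_is_i\beta_if_i,$$
and
$$T_nf:=-2t\,\mathbf E_sK_sb_s .$$
Then $T_n$ is linear with values in $H$.

If $s$ is good, then $\Pi_If_s=f_s^+$ and $\|tK_s\|_H\le2$. Hence
$$\|tK_sb_s+f_s^+\|_2\le2\|b_s-f_s\|_2+\varepsilon\|f\|_2 .$$
If $s$ is not good, the left-hand side equals $\|f_s^+\|_2\le\|f\|_2$. Moreover $f=2\mathbf E_sf_s^+$, and (7) gives
$$\mathbf E_s\|b_s-f_s\|_2^2=\sum_i\|\beta_if_i-f_i\|_2^2\le\varepsilon^2\|f\|_2^2 .$$
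Together these facts yield
$$\|T_nf-f\|_2\le8\varepsilon\|f\|_2. \tag{8}$$

Next we apply Jensen's inequality, first to $\mathbf E_s$ and then to $K_s$. Using $\cosh y\le e^{y^2/2}$ and (7), we get
$$\int e^{T_nf}dF\le\mathbf E_s\int e^{-2tK_sb_s}dF\le\int\mathbf E_se^{-2tb_s}dF\le\exp\big(2t^2M^2\|f\|_2^2\big). \tag{9}$$

Extend $T_n$ by zero on the remaining $E_i$. By (8) these operators are uniformly bounded, so a subsequence converges weakly to an operator $T:V\to H$. For fixed $f$, each of (8) and (9) confines $T_nf$ to a closed convex subset of $H$; for (9) closedness follows from Fatou's lemma. So both inequalities hold for $T$ on finite sums, and by approximation on all of $V$. Thus $T$ is $2tM$-subgaussian and lies within $8\varepsilon$ of the embedding. $\square$

We can now prove the results of Section 4.

*Proof of Theorem 2.* Apply Proposition 2 with $E=V$, with $T$ the embedding and $B=\mathrm I$. Then $G=\Pi_V$ and $b=1$. Since $V\neq\{0\}$, we have $L\ge1$, so $A$ is at most an absolute constant times $L^2$. $\square$

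*Proof of Theorem 1.* Assume (a), and let $T$ be a subgaussian map within $\varepsilon$ of the embedding of $V$. Then
$$\|TBT^*-B\Pi_V\|_H\le\varepsilon(2+\varepsilon)\|B\|.$$
Let $d_N$ be the infimum, over sample means of size $N$, of the supremum in (b). Proposition 2 and the inequality $|y-y'|^2\le|y^2-y'^2|$ for $y,y'\ge0$ give
$$\limsup_Nd_N\le\varepsilon(2+\varepsilon)\|B\|.$$
As $\varepsilon$ is arbitrary, (b) follows.

Taking for $B$ an orthogonal projection gives (c), and (c) implies (d). Finally, under (d) the set $\mathcal G$ is not null. Propositions 4 and 5 then yield (a). $\square$

*Proof of Corollary 1.* By theorems of Rudin [16] and Pisier [13], $\Lambda$ is a Sidon set if and only if there is a constant $C$ with $\|f\|_p\le C\sqrt p\,\|f\|_2$ for all $p\ge2$ and all trigonometric polynomials with spectrum in $\Lambda$. For our $\Lambda$ this says that $V_\Lambda$ is subgaussian; see also [14, Introduction and Remark 1.9]. The first assertion now follows from Theorem 2.

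For the second we apply Theorem 1 to the decomposition by pairs $\{\gamma,\bar\gamma\}$. It remains to show that $V_\Lambda$ is subgaussian whenever it is almost subgaussian. Let $T$ be $L$-subgaussian and within $1/2$ of the embedding. Let $\tau_x$ denote translation by $x$, and put
$$\bar T:=\int\tau_x^{-1}T\tau_x\,dF(x).$$
By convexity, $\bar T$ is also $L$-subgaussian and within $1/2$ of the embedding. It commutes with translations, so it maps $V_\Lambda$ into itself. There it has an inverse of norm at most $2$. Hence $V_\Lambda$ is $2L$-subgaussian. $\square$

*Proof of Corollary 2.* Necessity in the first assertion follows from Proposition 3. Conversely, uniform square integrability provides maps $\beta_l$ as in (7), and $\beta_lf$ depends only on the $l$-th variable. Put $T\sum_lf_l:=\sum_l\beta_lf_l$. By orthogonality, $T$ is within $\varepsilon$ of the embedding. By independence and Hoeffding's lemma it is $M$-subgaussian. Now Theorem 1 applies.

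For the second assertion, take sets in the $l$-th variable whose measures are positive and tend to zero. Their centered and normalized indicators are additive, and they are not uniformly square integrable. So Proposition 3 applies. $\square$

## 7. A REMOVABLE SET OF WALSH FUNCTIONS

One might hope to replace condition (c) of Theorem 1 by removability of $V$ alone. This is not possible.

**Theorem 3.** *There is a set of nonconstant Walsh functions on $[0,1]$ which is not a Sidon set and whose closed span is removable. This span is not almost subgaussian.*

The construction uses Reed–Muller codes and is suggested by the short code of [1]. Lemma 3 below is an elementary statement of the kind used in testing these codes [2].

For $k,r\ge1$ let $\Omega_{k,r}$ be the additive group of polynomial functions $\mathbb F_2^k\to\mathbb F_2$ of degree at most $r$, with the uniform measure. Its characters are $\chi_\mu(p)=(-1)^{\mu(p)}$, where $\mu$ is a linear functional. The *evaluations* $\delta_v(p):=p(v)$, $v\in\mathbb F_2^k$, give $2^k$ distinct nontrivial characters $\chi_v$. Let $V_{k,r}$ be their span.

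**Lemma 2.** *For every integer $a\ge1$ there is $r_0$ such that $V_{r+a,r}$ is $\sqrt3$-subgaussian for all $r\ge r_0$.*

*Proof.* Put $s=r+a$. Let $\mathcal D$ be the family of sets $w\subset\mathbb F_2^s$ with $\sum_{v\in w}\delta_v=0$ on $\Omega_{s,r}$. This is the Reed–Muller code of degree $a-1$ [9, Chapter 13]. Its dimension is $\sum_{i<a}\binom si$, which is at most $2^r$ for large $r$. Each nonempty member has even size $2b$ with $b\ge2^r$.

Let $f=\sum_v\theta_v\chi_v$ and $x=\|f\|_2^2$. Expanding the product $e^f=\prod_v(\cosh\theta_v+\chi_v\sinh\theta_v)$ gives
$$\int e^f\,dF=\prod_v\cosh\theta_v\ \sum_{w\in\mathcal D}\prod_{v\in w}\tanh\theta_v .$$
For nonempty $w$ of size $2b$, the inequality of arithmetic and geometric means yields
$$\prod_{v\in w}|\theta_v|\le\Big(\frac x{2b}\Big)^b\le2^{-b}\frac{x^b}{b!}\le2^{-2^r}(e^x-1).$$
Since $\mathcal D$ has at most $2^{2^r}$ members, the sum over $\mathcal D$ is at most $e^x$. Hence $\int e^fdF\le e^{3x/2}$. $\square$

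Let $S:\mathbb F_2^k\to\mathbb F_2^s$ be a uniformly random linear map, where again $s=r+a$. A functional $\mu$ on $\Omega_{k,r}$ induces the functional $S_*\mu(q):=\mu(q\circ S)$ on $\Omega_{s,r}$. Clearly $S_*\delta_v=\delta_{Sv}$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If $\mu$ is neither zero nor an evaluation, then $S_*\mu$ is zero or an evaluation with probability at most $2C_0(2/3)^a$.*

*Proof.* We first show that
$$P(S_*\mu=0)\le C_0(2/3)^a\qquad\text{for every }\mu\ne0. \tag{10}$$
Let $j\le r$ be the least degree on which $\mu$ does not vanish. If $j=0$, then $S_*\mu(1)\ne0$ always. Otherwise consider
$$\omega(\ell_1,\dots,\ell_j):=\mu(\ell_1\cdots\ell_j).$$
This is a nonzero symmetric multilinear form on the linear functions on $\mathbb F_2^k$. It is alternating, because $\ell^2=\ell$ and $\mu$ vanishes in lower degrees.

The components of $S$ are the first $s$ terms of an infinite sequence of independent uniform linear functions. We inspect this sequence in order. We *accept* a term if inserting it into $\omega$, along with those accepted before, leaves a nonzero form. We stop after $j$ acceptances.

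Suppose the current form has $u\ge1$ free arguments and does not vanish at $(m_1,\dots,m_u)$. Since it is alternating, every nontrivial linear combination of the $m_i$ would be accepted. The functions which would be rejected thus form a subspace of codimension at least $u$. So each term is rejected with probability at most $2^{-u}$. The total number $Z$ of rejections therefore satisfies
$$\mathbf E(3/2)^Z\le\prod_{u\ge1}\frac{1-2^{-u}}{1-\frac32\,2^{-u}}=:C_0<\infty .$$
If $Z\le a$, then $j$ components of $S$ are accepted, and $S_*\mu$ does not vanish on the corresponding monomial. Markov's inequality gives (10).

Now let $v$ be the point with $\mu(\ell)=\ell(v)$ for all linear $\ell$. If $S_*\mu=\delta_y$, then testing on the coordinates gives $y=Sv$, so that $S_*(\mu-\delta_v)=0$. We apply (10) to $\mu$ and to $\mu-\delta_v$. $\square$

**Proposition 6.** *For every $\varepsilon>0$ there are $N$ and $r_0$ such that $\Delta_N(V_{k,r})\le\varepsilon$ for all $r\ge r_0$ and all $k$.*

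*Proof.* Choose $N$ so that the bound of Theorem 2 for $L=\sqrt3$ is at most $\varepsilon/2$. Then choose $a$ with $2C_0N(2/3)^a\le\varepsilon/2$, and take $r_0$ from Lemma 2.

For $r\ge r_0$ and $s=r+a$, Theorem 2 provides a sample $q_1,\dots,q_N$ in $\Omega_{s,r}$. For a functional $\nu$ on this group put
$$\lambda(\nu):=\frac1N\mathbf E\Big(\sum_{i=1}^N\chi_\nu(q_i)\Big)^2\in[0,N].$$
Then $\lambda(\nu)\le\varepsilon/2$ for evaluations, and $|\lambda(\nu)-1|\le\varepsilon/2$ for all other $\nu\ne0$.

Take $p$ uniform on $\Omega_{k,r}$, with $p$, $S$ and $(q_i)$ independent. The points $p+q_i\circ S$ are uniform on $\Omega_{k,r}$ and define a sample mean $\vartheta_N$. Because of the common shift $p$, the errors for distinct characters are uncorrelated. Hence
$$Ne\Big(\vartheta_N,\sum_{\mu\ne0}c_\mu\chi_\mu\Big)^2=\sum_{\mu\ne0}c_\mu^2\ \mathbf E_S\lambda(S_*\mu).$$
If $\mu$ is an evaluation, so is $S_*\mu$, and $\mathbf E_S\lambda(S_*\mu)\le\varepsilon/2$. For all other $\mu\ne0$, Lemma 3 gives
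$$|\mathbf E_S\lambda(S_*\mu)-1|\le\varepsilon/2+2C_0N(2/3)^a\le\varepsilon .$$
Thus $\Delta(\vartheta_N,V_{k,r})\le\varepsilon$. $\square$

*Proof of Theorem 3.* Put $r_k:=\lceil\sqrt k\,\rceil$ and
$$\Omega:=\prod_{k\ge1}\Omega_{k,r_k},\qquad V:=\bigoplus_{k\ge1}V_{k,r_k}.$$
The group $\Omega$ is isomorphic to $\mathbb F_2^{\mathbb N}$. Binary expansion identifies it, as a measure space, with $[0,1]$, and turns its characters into the Walsh functions.

Let $\varepsilon>0$. By Proposition 6 and (2) there is $k_0$ such that $\sup_{k\ge k_0}\Delta_N(V_{k,r_k})\le2\varepsilon$ for all large $N$. The finitely many remaining spaces have finite dimension, so they are removable by Theorem 1. Proposition 1 now gives $\limsup_N\Delta_N(V)\le2\varepsilon$. Hence $V$ is removable.

Suppose that $V$ were $L$-subgaussian. The function $f=\sum_v\chi_v\in V_{k,r_k}$ has $\|f\|_2^2=2^k$. It takes the value $2^k$ at the zero polynomial, which has mass $2^{-D_k}$, where
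$$D_k=\dim\Omega_{k,r_k}\le(k+1)^{r_k}=2^{o(k)}.$$
Chernoff's bound would give $2^{-D_k}\le\exp(-2^k/(2L^2))$, which is false for large $k$. So $V$ is not subgaussian. By the proof of Corollary 1 it is not almost subgaussian either, and its spectrum is not a Sidon set. $\square$

The same proof removes the sum of any subfamily of the spaces $V_{k,r_k}$. Hence the bound on $\dim E_i$ in Theorem 1 cannot be omitted. We do not know an intrinsic description of the individual removable spaces.
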